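# Twin Queues: What Kernel Score Calibration Learns from Average Waiting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

The arrival and service rates of a queueing model can be calibrated to observed average waiting times by minimizing a kernel score. We ask what the calibrated rates say about the load of the real system, and answer for long averaging windows. For a broad class of kernels, the optimal parameter matches the asymptotic mean, variance and skewness, in that order of priority. When the first two can be matched, they are generically matched both by a light and by a heavy queue, and each carries a local minimum. For the M/M/1 model the limit is explicit. Every M/D/1 target with load between 0.08 and 0.64 is calibrated to load $2-\sqrt3$. At any true load, an arbitrarily small perturbation of the exponential service law can send the calibrated load near 0 or near 1. Even when the model is exact, the two candidates can be told apart consistently if and only if the number of windows grows faster than their length. We compute the estimator's limiting error probability at this threshold, and show that the obstruction disappears when sojourn times replace waiting times.

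## 1 INTRODUCTION

Service systems often report one number per period, such as the average wait during a day. Su and Klabjan (2025) calibrate G/G/1 simulation models to such data by kernel score minimization. Since the model may be inexact, their estimand is the *optimal simulation parameter*, which minimizes the expected score. They prove asymptotic normality around it, assuming consistency, and construct a confidence ellipsoid.

This leaves open where the estimand is. If the calibrated server is busy 90% of the time, is the real one congested? Does the answer depend on the kernel? Can a very different queue fit equally well?

**Notation and Setting.** A queue with service times $S_j$ and interarrival times $T_j$ has waiting times and output
$$W_0=0,\qquad W_j=(W_{j-1}+S_j-T_j)^+,\qquad Y=\frac1N\sum_{j=b+1}^{b+N}W_j .$$
The burn-in $b$ is fixed and the window length $N$ tends to infinity. The *load* is $\mathbb ES/\mathbb ET$. The data are $m$ independent outputs $X_1,\dots,X_m$ of a target queue. The model has rates $\theta=(\mu,\lambda)$ and load $\rho=\lambda/\mu$. For a stable queue, let $\kappa_j$ be the limit of the $j$th cumulant of $NY$ divided by $N$. Define the *dispersion* and *skewness*
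$$r=\kappa_2/\kappa_1^2,\qquad \gamma=\kappa_3/\kappa_2^{3/2}.$$
A star marks the target's values. We call two stable queues *twins* if they share $\kappa_1$ and $\kappa_2$.

**Contribution and Outline.** We determine the long-window limit of the optimal parameter and show that the score has wells on both sides of a critical load (Theorem 2.4). For the M/M/1 model we solve the resulting matching problem (Theorem 2.5). We then find the sample size needed to choose between the wells (Theorems 2.6 and 2.7), and give a remedy (Proposition 2.8). Section 3 contains examples and Section 4 concludes. Proofs are in the Supplementary Material.

### 1.1 Literature Review

Briol et al. (2019), Oates (2022), Su and Klabjan (2025) and Alquier et al. (2026) give consistency and normality results for minimum kernel discrepancy estimators around an identified minimizer. Chérief-Abdellatif and Alquier (2022) prove robustness, measured in the discrepancy itself. These results do not locate the minimizer for a queue. Frazier et al. (2021) find multimodal synthetic likelihood posteriors under misspecification. Our second well is present for exact models too.

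In stochastic operations research, Goeva et al. (2019) calibrate service laws to average waiting times, and Asanjarani et al. (2021) survey inference for queues. The closest observation is due to Bai et al. (2021). They fit an M/M/1 model to average sojourn times and find numerically that the fit depends mainly on $\mu-\lambda$. That ridge is a level set of the mean. We determine what happens along such a ridge, and show that waiting and sojourn times behave differently there.

Several ingredients are classical. Asymptotic variances of waiting times go back to Blomqvist (1967) and Daley (1968), and Whitt (1989) uses asymptotic variances to plan run lengths. Daley and Jacobs (1969) study the total wait in a busy period. Edgeworth expansions by regeneration appear in Malinovskii (1987) and Jensen (1989); we prove the parameter-uniform version that we need. Perturbation by rare large values is a standard device for extremal queues (Whitt, 1984). To our knowledge, the calibration limits and the sample size threshold below are new.

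## 2 METHODOLOGY

### 2.1 Setting and Formal Model

Call a queue *regular* if the following hold:

- $(S_j)$ and $(T_j)$ are independent i.i.d. sequences of positive variables, each with some finite exponential moment.
- $T$ has a continuous positive density on $(0,\infty)$.

**Assumption 2.1.** The target is regular with load $\rho_0<1$. The model has inputs $S_j/\mu$ and $T_j/\lambda$, where $(S,T)$ is a fixed regular pair with unit means.

This includes the models and targets in Experiment 4 of Su and Klabjan (2025). By scaling, the model's $r$ and $\gamma$ depend only on $\rho$.

Standardize all outputs by the mean and standard deviation of the target output $X$. Let $\varphi_\theta$ and $\varphi_\star$ be the resulting characteristic functions of the model and the target.

**Assumption 2.2.** Up to a positive factor depending on $N$, the kernel score divergence between two laws is $\|\varphi-\varphi'\|_N^2$, where $\varphi,\varphi'$ are their characteristic functions after this standardization and
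$$\|f\|_N^2=\int|f(t)|^2w_N(t)\,dt .$$
The weights are even, $w_N(t)\to w(t)>0$ for $t\ne0$, and $0\le w_N\le\bar w$ with $\int\min(1,t^2)\bar w<\infty$.

The Riesz kernel satisfies this for every $\beta\in(0,2)$, with $w_N=|t|^{-1-\beta}$ (Székely and Rizzo, 2013). By Fourier inversion, so do Gaussian and Laplacian kernels whose length scale is asymptotically proportional to the standard deviation of $X$, as under the population median heuristic.

Put $D_N(\theta)=\|\varphi_\theta-\varphi_\star\|_N^2$. An optimal simulation parameter $\theta_N^\star$ minimizes $D_N$ over $\Theta$. The *kernel optimum score estimator* $\widehat\theta$ minimizes $\|\varphi_\theta-\widehat\varphi\|_N$, where $\widehat\varphi$ is the empirical characteristic function of the standardized data.

**Lemma 2.3.** The function $r(\rho)$ is continuous on $(0,1)$ and tends to infinity at both endpoints.

Fix a minimizer $\rho_c$ of $r$ and put $r_{\min}=r(\rho_c)$. The set of best two-cumulant matches,
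$$M=\{\theta:\ \rho<1,\ \ \kappa_1(\theta)=\kappa_1^\star,\ \ r(\rho)=\max(r_\star,r_{\min})\},$$
is nonempty and compact. Throughout, $\Theta$ is any compact subset of $(0,\infty)^2$ with $M$ in its interior. It may contain unstable queues. Write $\Theta_\pm=\{\theta\in\Theta:\pm(\rho-\rho_c)\ge0\}$ and $M_\pm=M\cap\Theta_\pm$.

### 2.2 New Results on the Optimal Simulation Parameter

The kernel enters through
$$x_k=\frac{\int t^4e^{-t^2}w}{\int t^2e^{-t^2}w},\qquad p(t)=\tfrac16(t^3-x_kt)e^{-t^2/2},\qquad c_k=\int p^2w>0 .$$

**Theorem 2.4 (Cumulant Matching).** Suppose Assumptions 2.1 and 2.2 hold.

1. We have $\operatorname{dist}(\theta^\star_N,M)\to0$.
2. Suppose $r_\star>r_{\min}$ and $r_\star$ is not a local extreme value of $r$, which excludes at most countably many values. Then both $M_\pm$ are nonempty, and
$$N\min_{\Theta_\pm}D_N\to c_k\min_{\theta\in M_\pm}(\gamma(\theta)-\gamma_\star)^2,\qquad \liminf_N\ \inf_{\theta\in\Theta:\,\rho=\rho_c}D_N>0 .$$
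For large $N$, $D_N$ has a local minimum in the interior of each of $\Theta_-$ and $\Theta_+$. Every limit point of $\theta^\star_N$ minimizes $|\gamma-\gamma_\star|$ over $M$.

Thus two wells with values $O(1/N)$ are separated by a barrier of constant height. The rule for choosing between them does not involve the kernel.

**Theorem 2.5 (M/M/1 Model).** Let the model be M/M/1 and write $\delta=1-\rho$. Then
$$r=1+\frac2\rho+\frac4\delta+\frac4{\delta^2},\qquad \gamma\,r^{3/2}=2+\frac6{\rho^2}+\frac1\rho\Big(\frac{120}{\delta^4}-\frac{12}{\delta^2}-6\Big).\tag{1}$$
We have $\rho_c=2-\sqrt3$ and $r_{\min}=11+6\sqrt3$. If $r_\star>r_{\min}$, the equation $r(\rho)=r_\star$ has exactly two solutions $\rho_-<\rho_c<\rho_+$, and their skewnesses satisfy $\gamma_-<\gamma_+$. Put $\bar\gamma=(\gamma_-+\gamma_+)/2$. For every target and kernel satisfying the assumptions, the load of $\theta_N^\star$ converges to
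$$\rho_\infty=\begin{cases}2-\sqrt3&\text{if }r_\star\le 11+6\sqrt3,\\ \rho_-&\text{if }r_\star>11+6\sqrt3\text{ and }\gamma_\star<\bar\gamma,\\ \rho_+&\text{if }r_\star>11+6\sqrt3\text{ and }\gamma_\star>\bar\gamma .\end{cases}$$
In these cases its service rate converges to $\rho_\infty/((1-\rho_\infty)\kappa_1^\star)$.

The first formula in (1) is the classical variance formula (Daley, 1968).

The M/M/1 model is identifiable for every $N\ge2$. Indeed, $\mathbb P(Y=0)=\mathbb P(W_{b+1}=0)(1+\rho)^{1-N}$ is strictly decreasing in $\rho$, and $1/\mu$ is then a scale parameter. So for every exact target with $\rho_0\ne2-\sqrt3$ and all large $N$, the second well is a spurious local minimum of a strictly proper score.

### 2.3 New Results on Sample Size and Confidence Sets

**Theorem 2.6 (Lower Bound).** The output laws of two regular twins are at squared Hellinger distance $O(1/N)$. If $m=O(N)$, the smallest sum of error probabilities of a test between them stays bounded away from zero. If $m=o(N)$, it tends to one.

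Hence, when $m=o(N)$, a confidence set with asymptotic level $1-\alpha$ at both twins contains both with probability at least $1-2\alpha-o(1)$. For $\alpha<1/2$, no ellipsoid with vanishing diameter is valid at both.

The kernel optimum score estimator attains this threshold. Let $Z$ be standard normal with distribution function $\Phi$, and put
$$f_k(z)=-\int p(t)\sin(tz)w(t)\,dt,\qquad \operatorname{eff}_k=\frac{6c_k^2}{\operatorname{Var}f_k(Z)}\in(0,1].$$

**Theorem 2.7 (Choice of Twin).** Suppose Assumptions 2.1 and 2.2 hold and $m,N\to\infty$. Then $\operatorname{dist}(\widehat\theta,M)\to0$ in probability. If the model is M/M/1, $r_\star>r_{\min}$ and $m/N\to\nu\in(0,\infty)$, then the estimated load $\widehat\rho$ satisfies
$$\mathbb P(\widehat\rho>2-\sqrt3)\to\Phi\Big((\gamma_\star-\bar\gamma)\sqrt{\nu\operatorname{eff}_k/6}\Big).$$
This also holds for $\nu=\infty$, provided $\gamma_\star\ne\bar\gamma$.

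In particular, for an exact M/M/1 target with $\rho_0\neq2-\sqrt3$, the estimator is consistent if and only if $m/N\to\infty$. A small change of output removes this requirement.

**Proposition 2.8 (Sojourn Times).** Let the output be the window average of the sojourn times, that is, waiting plus service. Then the M/M/1 dispersion is $(1+\rho)^2/(1-\rho)^2$. For a stable exact target with parameter interior to $\Theta$, and under Assumption 2.2, $\widehat\theta$ is consistent whenever $m,N\to\infty$, at any relative rate.

## 3 EXAMPLES

Table 1 evaluates (1) for three pairs of M/M/1 twins.

| $\rho_+$ | $\rho_-$ | common $r$ | $\gamma_+$ | $\gamma_-$ |
|---|---|---|---|---|
| 1/2 | 0.1082 | 29 | 24.1 | 13.3 |
| 4/5 | 0.0175 | 123.5 | 68.0 | 18.9 |
| 5/6 | 0.0123 | 171.4 | 82.9 | 21.5 |

*Table 1: A congested queue has a slow, lightly loaded twin.*

For the Riesz kernel with $\beta=1$, we have $c_k=\sqrt\pi/72$ and $f_k(z)=-\frac\pi3\big(z\Phi'(z)-\frac12\Phi(z)+\frac14\big)$. This gives $\operatorname{eff}_k=(2\pi-8/\sqrt3)^{-1}\approx0.60$.

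Under inexactness, the estimand itself can misrepresent congestion.

**Corollary 3.1.** Let the model be M/M/1, and let the target have Poisson arrivals and load $\rho_0$.

1. If service is deterministic and $0.08\le\rho_0\le0.64$, then $\rho_\infty=2-\sqrt3$.
2. Fix the target's service law and let $\rho_0\to0$. Then $\rho_\infty\to1$ if $\mathbb ES^2\,\mathbb ES^4>4(\mathbb ES^3)^2$, and $\rho_\infty\to0$ under the reverse strict inequality.
3. Fix any $\rho_0\in(0,1)$ and $\varepsilon>0$. There are two targets of load $\rho_0$, whose service laws are within total variation distance $\varepsilon$ of the exponential law with the same mean, such that $\rho_\infty<\varepsilon$ for one and $\rho_\infty>1-\varepsilon$ for the other.

For example, let service be exponential with mean 10 with probability $1/1001$, and exponential with mean 1 otherwise. Then $\mathbb ES^2\,\mathbb ES^4/(\mathbb ES^3)^2=121/30>4$. As this system becomes idle, its calibrated model becomes saturated, for every kernel in Assumption 2.2.

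## 4 CONCLUSION

On long windows, kernel score calibration of a queue reduces to matching three cumulants. The calibrated load need not reflect the true one, and changing the kernel within our class does not help. For exact M/M/1 models, recording sojourn times removes the twin.

The results take $N\to\infty$ with the target fixed. In parts 2 and 3 of Corollary 3.1, the required window may be very long. We make no claim about the experiments of Su and Klabjan (2025), whose windows have at most 50 customers. We also leave open the population limit in the tie $\gamma_\star=\bar\gamma$, heavy-tailed inputs, noncompact $\Theta$, and the effect of a finite simulation budget.

## A SUPPLEMENTARY MATERIAL

Write $\xi_j=S_j/\mu-T_j/\lambda$, $e_j(t)=(it)^je^{-t^2/2}/j!$ and $H_3(z)=z^3-3z$. Positive constants $c,C$ may change from line to line.

We use the standard description of the stationary waiting time $W$ (Asmussen, 2003). It has the law of $\sup_{n\ge0}(\xi_1+\dots+\xi_n)$ and stochastically dominates each $W_j$. It is a sum of $K$ i.i.d. ladder heights, where $K$ is independent of them and $\mathbb P(K\ge n)=\mathbb P(W>0)^n$.

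### A.1 A Uniform Edgeworth Expansion

**Lemma A.1.** Fix a regular pair $(S,T)$, and allow $b=\infty$ to denote a stationary start. There are continuous functions $\kappa_j(\theta)$, independent of $b$ and with $\kappa_1,\kappa_2>0$, such that the following hold uniformly on compact subsets of $\{\rho<1\}$.

1. The $j$th cumulant of $NY$ is $N\kappa_j+O(1)$ for $j\le4$.
2. The characteristic function $\psi$ of $\widetilde Y=(Y-\mathbb EY)/\sqrt{\operatorname{Var}Y}$ satisfies $|\psi-g|\le CN^{-1}\min(1,|t|)$, where $g=e^{-t^2/2}+\gamma N^{-1/2}e_3$.
3. The law of $\widetilde Y$ is within $C/N$ in total variation of the signed density $\Phi'\cdot\big(1+\gamma H_3/(6\sqrt N)\big)$.

*Proof.* **Step 1: cycles.** Shift time so that the window is $1,\dots,N$. Put $\Sigma_n=W_1+\dots+W_n$ and $\tau_0=\min\{j\ge1:W_j=0\}$. Let $(\tau,A)$ denote $(\tau_0,\Sigma_{\tau_0})$ for a queue started at zero.

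By negative drift and compactness, there is $\eta>0$ with $\mathbb Ee^{\eta\xi}\le e^{-c}$ uniformly. Hence $\mathbb Ee^{\eta W}\le\sum_ne^{-cn}$, and
$$\mathbb P(\tau_0>n)\le\mathbb Ee^{\eta(W_0+\xi_1+\dots+\xi_n)}\le Ce^{-cn}.$$
By Cauchy–Schwarz, for every $l$,
$$\mathbb E[(1+\Sigma_n)^l;\,\tau_0\ge n]\le C_l(1+n)^le^{-cn/2}.\tag{2}$$
The same holds for a cycle. Define
$$F(z,t)=\mathbb E[z^\tau e^{itA}],\qquad \bar F(z,t)=\sum_{n\ge0}z^n\,\mathbb E[e^{it\Sigma_n};\tau>n\mid W_0=0],$$
and define $F_0,\bar F_0$ likewise for the initial segment. By (2), these functions are analytic in $z$ on a fixed disc of radius greater than one, where each derivative in $(z,t)$ is uniformly bounded. Decomposing at the zeros of the waiting time gives
$$\sum_{N\ge0}z^N\,\mathbb Ee^{it\Sigma_N}=\bar F_0+\frac{F_0\bar F}{1-F}\qquad(|z|<1).$$

**Step 2: the pole.** We have $1-F(z,0)=(1-z)\bar F(z,0)$. For $|z|\le1$,
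$$\operatorname{Re}(1-F(z,0))\ge\mathbb P(\tau=1)(1-\operatorname{Re}z)\ge c|1-z|^2 .$$
Also $\bar F(1,0)=\mathbb E\tau\ge1$. Together with the derivative bounds, these facts give $|\bar F(z,0)|\ge c$ on $|z|\le R_0$ for some fixed $R_0>1$.

By Rouché's theorem, for $|t|\le t_0$ small, $1-F(\cdot,t)$ has exactly one zero $e^{-\Lambda(t)}=1+O(|t|)$ in this disc, and is bounded away from zero on its boundary. Since $\partial_zF(1,0)\ge1$, the implicit function theorem bounds the derivatives of $\Lambda$ uniformly. The residue theorem gives
$$\mathbb Ee^{it\Sigma_N}=\omega(t)e^{N\Lambda(t)}+O(R_0^{-N}),\qquad|t|\le t_0.\tag{3}$$
Here $\omega(0)=1$, the derivatives of $\omega$ are bounded, and each $t$-derivative of the remainder is $O(R_0^{-N})$.

Differentiating at zero proves part 1, with $\kappa_j=\Lambda^{(j)}(0)/i^j$. The finite-$N$ cumulants are continuous in $\theta$ for finite $b$, so their locally uniform limits $\kappa_j$ are continuous. Differentiating $F(e^{-\Lambda(t)},t)=1$ gives
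$$\kappa_1=\mathbb EA/\mathbb E\tau>0,\qquad \kappa_2=\mathbb E(A-\kappa_1\tau)^2/\mathbb E\tau .$$
The latter is positive because $A=0$ on $\{\tau=1\}$.

**Step 3: low frequencies.** Let $\sigma_N^2=\operatorname{Var}\Sigma_N$. For $|t|\le t_0\sigma_N$, (3) reads $\psi(t)=e^{-t^2/2+J(t)}+O(e^{-cN})$. By Taylor's theorem,
$$J(t)=\frac{\gamma(it)^3}{6\sqrt N}+O\Big(\frac{1+t^4}N\Big).$$
Both error bounds also hold after one differentiation. After decreasing $t_0$, we have $|J|\le1+t^2/4$ for large $N$. Using $|e^J-1-J|\le|J|^2e^{|J|}$ and $|e^J-1|\le|J|e^{|J|}$, we obtain
$$|\psi-g|+|\psi'-g'|\le CN^{-1}e^{-t^2/5}+Ce^{-cN},\qquad|t|\le t_0\sigma_N.\tag{4}$$

**Step 4: high frequencies.** For $x>0$,
$$\mathbb P(\tau=2,\,A\in dx)=\mathbb E\big[\lambda f_T(\lambda(S/\mu-x))\big]\,\mathbb P(\xi\le-x)\,dx,$$
where $f_T$ is the density of $T$. This density is uniformly bounded below on some interval $(0,x_0)$. We can therefore mark cycles independently, with a fixed probability $\epsilon$, so that a marked cycle has length 2 and $A$ uniform on $(0,x_0)$.

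Let $n=\lfloor c_1N\rfloor$. Let $E$ be the event that the first $n$ cycles after $\tau_0$ end by time $N$ and at least $\epsilon n/2$ of them are marked. For small $c_1$, Chernoff bounds give $\mathbb P(E^c)\le Ce^{-cN}$. Put $\psi_E(t)=\mathbb E[e^{it\widetilde Y};E]$. By Cauchy–Schwarz, $\psi-\psi_E$ and its derivative are $O(e^{-cN})$ on $\mathbb R$.

Condition on the initial segment, the marks and the unmarked cycles. This determines $E$, and on $E$ it leaves at least $cN$ independent uniform summands in $\Sigma_N$. Hence
$$|\psi_E(t)|+|\psi_E'(t)|\le CN\left|\frac{\sin(x_0t/2\sigma_N)}{x_0t/2\sigma_N}\right|^{cN-1}.$$
On $|t|\ge t_0\sigma_N$ this bound is exponentially small in both supremum and $L^2$ norm, as are $g$ and $g'$.

Combining with (4) gives $\|\psi-g\|_\infty+\|\psi'-g'\|_\infty\le C/N$. Since $\psi(0)=g(0)$, part 2 follows. It also gives $\|\psi_E-g\|_2+\|\psi_E'-g'\|_2\le C/N$. Part 3 follows from Plancherel's theorem and $\|f\|_1\le\sqrt\pi\,\|(1+z^2)^{1/2}f\|_2$. ∎

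### A.2 Proof of Lemma 2.3

Continuity follows from Lemma A.1. Take $\mu=1$ and a stationary start, so that $\kappa_1=\mathbb EW$. The geometric sum representation gives
$$\operatorname{Var}W\ge\kappa_1^2\,\frac{\operatorname{Var}K}{(\mathbb EK)^2}=\frac{\kappa_1^2}{\mathbb P(W>0)}.$$
All covariances $\operatorname{Cov}(W_0,W_j)$ are nonnegative, because $\mathbb E[W_j\mid W_0]$ is nondecreasing. Since $|W_j-W_0|\le\sum_{i\le j}|\xi_i|$, they are also at least $\operatorname{Var}W-j^2\mathbb E\xi^2/2$. Keeping lags up to any fixed $n\ge0$ gives
$$r\ge\frac{2n+1}{\mathbb P(W>0)}-\frac{n^3\,\mathbb E\xi^2}{\kappa_1^2}.$$

As $\rho\to0$, we have $\mathbb P(W>0)=\mathbb P\big(\sup_l\sum_{j\le l}S_j/\sum_{j\le l}T_j>1/\rho\big)\to0$. Take $n=0$.

As $\rho\to1$, monotone convergence gives $\kappa_1\to\infty$, because a nondegenerate centered random walk is unbounded above. Thus $\liminf r\ge2n+1$ for every $n$. ∎

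### A.3 Proof of Theorem 2.4

For a parameter $\theta$, put
$$a=\frac{\mathbb EY-\mathbb EX}{\sqrt{\operatorname{Var}X}},\qquad v=\frac{\operatorname{Var}Y}{\operatorname{Var}X},\qquad\text{so that}\quad\varphi_\theta(t)=e^{iat}\psi(\sqrt v\,t).$$
Let $G(a,v)=\int|e^{iat-vt^2/2}-e^{-t^2/2}|^2w$, $v^\circ=\max(1,r_{\min}/r_\star)$ and $G^\circ=G(0,v^\circ)$. Minimizers of $D_N$ exist, since $D_N$ is continuous by dominated convergence.

**Lemma A.2.** We have $\min_\Theta D_N\to G^\circ$. If $\theta_N\in\Theta$ and $\limsup D_N(\theta_N)\le G^\circ$, then $\operatorname{dist}(\theta_N,M)\to0$, $a_N\to0$ and $v_N\to v^\circ$.

*Proof.* Take any sequence in $\Theta$. Pass to a subsequence along which $\theta_N\to\theta$ and $a_N\to a\in[-\infty,\infty]$.

Suppose first that $\theta$ is stable and $a$ is finite. Lemma A.1 gives $\kappa_1(\theta)=\kappa_1^\star$ and $v_N\to v=r(\rho)/r_\star$. Since $|\varphi_{\theta_N}-\varphi_\star|\le C\min(1,|t|)$, dominated convergence gives $D_N(\theta_N)\to G(a,v)$. Expanding the square shows that $G(a,v)>G(0,v)$ for $a\neq0$. The function $G(0,\cdot)$ vanishes only at 1 and is strictly increasing on $[1,\infty)$. Since $v\ge r_{\min}/r_\star$, we get $G(a,v)\ge G^\circ$. Equality holds only if $a=0$ and $v=v^\circ$, and then $\theta\in M$.

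In every other case, the standardized model output leaves each compact set in probability. If $\theta$ is stable, this holds because $|a_N|\to\infty$ and $v_N$ is bounded. If $\rho\ge1$, choose $\rho_1<1$ with $\kappa_1(1,\rho_1)>(\kappa_1^\star+1)\max_\Theta\mu$. By monotonicity and scaling, $Y>\kappa_1^\star+1$ with probability tending to one.

For compact $I\subset\mathbb R\setminus\{0\}$, the Riemann–Lebesgue lemma then gives $\int_I\varphi_{\theta_N}e^{-t^2/2}w\to0$. Also $\varphi_\star w_N\to e^{-t^2/2}w$ in $L^1(I)$. Expanding the square on $I$ and enlarging $I$ yields
$$\liminf D_N(\theta_N)\ge\int e^{-t^2}w>G^\circ .$$

Finally, $G^\circ$ is attained in the limit by fixing the load of a point of $M$ and choosing $\mu$ so that $a=0$. ∎

This proves part 1. Now assume the hypotheses of part 2, so that $G^\circ=0$ and $v^\circ=1$. Use the real inner product $\langle f,f'\rangle_N=\operatorname{Re}\int f\overline{f'}w_N$. Let $\Pi_N$ be the projection onto the orthogonal complement of $e_1,e_2$. The Gram matrix of $e_1,e_2,e_3$ converges to a positive definite matrix. Moreover $\Pi_Ne_3=-ip_N$, where $p_N$ is defined as $p$ is, with $w_N$ in place of $w$. In particular, $\|\Pi_Ne_3\|_N^2\to c_k$.

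The next lemma allows a perturbation $\eta_N$, which will later be sampling noise. Put $\Delta(\theta)=\gamma(\theta)-\gamma_\star$ and
$$J_N(\theta)=\|\sqrt N(\varphi_\theta-\varphi_\star)-\eta_N\|_N,\qquad I_N(\theta)=\|\Pi_N(\Delta(\theta)e_3-\eta_N)\|_N .$$

**Lemma A.3.** Suppose $\|\eta_N\|_N$ is bounded. The following hold, also along subsequences.

1. If $\theta_N\to\theta$ in $\Theta$ and $J_N(\theta_N)$ is bounded, then $\theta\in M$ and $J_N(\theta_N)\ge I_N(\theta)-o(1)$.
2. For each $\theta\in M$ there are $\theta_N\to\theta$ with $J_N(\theta_N)=I_N(\theta)+o(1)$.

*Proof.* Suppose $\theta_N\to\theta\in M$, $a_N\to0$ and $v_N\to1$. Put $\varepsilon_N=|a_N|+|v_N-1|+N^{-1/2}$. Apply Lemma A.1(2) to the model and the target, and expand in $(a,v)$. Uniformly in $t$,
$$\varphi_{\theta_N}-\varphi_\star=a_Ne_1+(v_N-1)e_2+N^{-1/2}\Delta(\theta)e_3+o(\varepsilon_N)\min(1,|t|).\tag{5}$$
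The last term has norm $o(\varepsilon_N)$.

In part 1, $D_N(\theta_N)=O(1/N)$, so Lemma A.2 shows that (5) applies. Positivity of the Gram matrix forces $\varepsilon_N=O(N^{-1/2})$. Multiply (5) by $\sqrt N$, subtract $\eta_N$ and apply $\Pi_N$.

For part 2, let $x_Ne_1+y_Ne_2$ be the projection of $\eta_N-\Delta(\theta)e_3$ onto the span of $e_1,e_2$. Its coefficients are bounded. By (5), it suffices to find $\theta_N\to\theta$ with $a_N=x_N/\sqrt N$ and $v_N=1+y_N/\sqrt N$.

These conditions prescribe $\mathbb EY$ and $r_N=N\operatorname{Var}Y/(\mathbb EY)^2$, with values tending to $\kappa_1^\star$ and $r_\star$. The function $r_N$ depends only on $\rho$, is continuous, and converges locally uniformly to $r$. By hypothesis, $r$ takes values both above and below $r_\star$ in every neighborhood of the load of $\theta$. The intermediate value theorem gives loads converging to that of $\theta$ at which $r_N$ has the prescribed value. Choosing $\mu_N$ then sets the mean, and $\mu_N\to\mu$. ∎

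By Lemma 2.3, both $M_\pm$ are nonempty. They lie in the interiors of $\Theta_\pm$, because $r(\rho_c)<r_\star$. Lemma A.3, compactness and continuity of $\gamma$ give
$$\min_{\Theta_\pm}J_N=\min_{M_\pm}I_N+o(1).\tag{6}$$
Since the bounded sequence $\eta_N$ was arbitrary, the error is uniform over $\|\eta_N\|_N\le C$.

Take $\eta_N=0$. Then (6) gives the stated limits. By Lemma A.3(1), limit points of minimizers over $\Theta_\pm$ lie in $M_\pm$ and minimize $|\Delta|$ there, and likewise over $\Theta$. The minimizers over $\Theta_\pm$ are therefore eventually interior, so they are local minima. The barrier at $\rho_c$ follows from Lemma A.2. ∎

### A.4 Cumulants of the M/G/1 Queue

In this subsection, arrivals have rate 1 and $S$ is the actual service time, with $\mathbb ES=\rho$ and $\delta=1-\rho$. Write $s_j=\mathbb ES^j$. Let $[i,j]$ and $[i,j,l]$ denote joint cumulants of the corresponding powers of $S$. Define
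$$\begin{aligned}
\delta B_2&=1+[1,1], &\delta C_3&=3(1+[1,1])B_2+[1,1,1]-2,\\
U_2&=\tfrac12(B_2s_2+[1,2]), &\delta B_3&=\tfrac12C_3s_2+\tfrac32B_2[1,2]+\tfrac12[1,1,2],\\
L_2&=\tfrac16B_2s_3+\tfrac18[2,2], &U_3&=\tfrac12B_3s_2+\tfrac16C_3s_3+B_2\big(\tfrac16[1,3]+\tfrac14[2,2]\big)+\tfrac18[1,2,2],\\
&&L_3&=\tfrac16B_3s_3+\tfrac1{24}C_3s_4+\tfrac1{12}B_2[2,3]+\tfrac1{48}[2,2,2].
\end{aligned}$$

**Lemma A.4.**
$$\kappa_1=\frac{s_2}{2\delta},\qquad\kappa_2=\frac{2(L_2+\kappa_1U_2)}{\delta^2},\qquad\kappa_3=\frac{6(L_3+\kappa_1U_3+\delta\kappa_2U_2)}{\delta^3}.$$

*Proof.* Work with formal series in $y$ modulo $y^4$. Put
$$u=\delta y-U_2y^2-U_3y^3,\qquad L=\tfrac12s_2y+L_2y^2+L_3y^3,$$
$$B=B_2y^2+B_3y^3,\qquad\chi(x)=\tfrac12yx^2+\tfrac16Bx^3+\tfrac1{24}C_3y^3x^4 .$$
We claim that
$$\log(1+\chi'(x))=ux-L+\log\mathbb Ee^{\chi(x+S)-\chi(x)}.\tag{7}$$
Both sides are polynomials of degree at most 3 in $x$. Let a tilde denote formal tilting of $S$ by $e^{\chi(S)}$. Equality of the derivatives of orders 0 to 3 at $x=0$ reads
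$$\begin{aligned}
L&=\log\mathbb Ee^{\chi(S)},\\
y&=u+\widetilde{\mathbb E}\chi'(S),\\
B-y^2&=\widetilde{\mathbb E}[\chi''(S)-y]+\widetilde{\operatorname{Var}}\,\chi'(S),\\
C_3-3B_2+2&=\rho C_3+3B_2[1,1]+[1,1,1].
\end{aligned}$$
Expanding in cumulants turns these into the definitions above, which proves (7).

Let $h=(1+\chi')e^\chi$, so that $h(0)=1$. Since $T$ is a unit exponential and $(e^{x+\chi})'=e^xh$, we have
$$\mathbb Eh((x-T)^+)=e^{\chi(x)}\qquad(x\ge0).\tag{8}$$
By (7) and (8), each coefficient of $h(W_n)\exp\big(u\sum_{j<n}W_j-nL\big)$ is a martingale. Start at zero and stop at $\tau$, which (2) justifies. This gives $\mathbb Ee^{uA-\tau L}=1$ modulo $y^4$.

Since $\delta>0$ and $\mathbb E\tau>0$, this equation determines $L$ as a series in $u$ modulo $u^4$. It is also the equation defining $\Lambda$, with $u=it$. Hence $L=\kappa_1u+\kappa_2u^2/2+\kappa_3u^3/6$. Comparing powers of $y$ finishes the proof. ∎

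### A.5 Proof of Theorem 2.5

For exponential service, $s_j=j!\rho^j$ and
$$[1,1]=\rho^2,\quad[1,2]=4\rho^3,\quad[1,3]=18\rho^4,\quad[2,2]=20\rho^4,\quad[2,3]=108\rho^5,$$
$$[1,1,1]=2\rho^3,\quad[1,1,2]=12\rho^4,\quad[1,2,2]=80\rho^5,\quad[2,2,2]=592\rho^6 .$$
Lemma A.4 gives $\kappa_1=\rho^2/\delta$, $\kappa_2=\rho^3(2+5\rho-4\rho^2+\rho^3)/\delta^4$ and
$$\kappa_3=2\rho^4(3+39\rho+43\rho^2-40\rho^3+21\rho^4-7\rho^5+\rho^6)/\delta^7 .$$
These yield (1). The function $r$ is strictly convex, with
$$r'(\rho)=-\frac{2(1+\rho)(\rho^2-4\rho+1)}{\rho^2\delta^3}.$$
This gives $\rho_c$, $r_{\min}$ and the two solutions, and shows that $r_{\min}$ is the only local extreme value.

To order the skewnesses, let $R=r_\star-1>20$. The equation $r=r_\star$ is the cubic $(R\rho+2)(1-\rho)^2=4$. Its roots have sum $2-2/R$ and product $2/R$, and its third root lies in $(1,3/2)$. Hence $\rho_-+\rho_+<1$ and $1/(\rho_-\rho_+)<R$.

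Substitute $4/\delta^2=R\rho+2$ into (1). At either twin, $q=\gamma r_\star^{3/2}$ equals
$$q=2+27R+\tfrac{15}2R^2\rho+\frac{18}\rho+\frac6{\rho^2}.\tag{9}$$
Therefore
$$\frac{q_+-q_-}{\rho_+-\rho_-}=\tfrac{15}2R^2-\frac{18}{\rho_-\rho_+}-\frac{6(\rho_-+\rho_+)}{(\rho_-\rho_+)^2}>\tfrac32R^2-18R>0 .$$
Theorem 2.4 and $\kappa_1(\theta)=\rho/(\mu\delta)$ now give the limits. ∎

### A.6 Proof of Theorem 2.6

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le\int|dP-dQ|$ for finite positive measures. By Lemma A.1(3), the law of $\widetilde Y$ is within $H^2\le C/N$ of the positive part of its Edgeworth density. Since $(\sqrt{(1+x)^+}-1)^2\le x^2$, that positive part is within $H^2\le\gamma^2/(6N)$ of the standard normal law.

So each output law is within $H=O(N^{-1/2})$ of the normal law with the same mean and variance. For twins, Lemma A.1(1) shows that these normal laws have standardized mean difference $O(N^{-1/2})$ and variance ratio $1+O(1/N)$. The triangle inequality gives $H^2=O(1/N)$.

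The Hellinger affinity $\mathcal A$ of the $m$-fold products is thus at least $(1-C/N)^m$. The error probabilities of any test sum to at least $1-\sqrt{1-\mathcal A^2}$, which proves both testing claims. ∎

### A.7 Proof of Theorem 2.7

The standardized observations $Z_i$ have variance one, so
$$\mathbb E\|\widehat\varphi-\varphi_\star\|_N^2=\frac1m\int(1-|\varphi_\star|^2)w_N\le\frac1m\int\min(1,t^2)\bar w .$$
The triangle inequality gives $D_N(\widehat\theta)^{1/2}\le\min_\Theta D_N^{1/2}+O_p(m^{-1/2})$. Lemma A.2 proves the first claim.

Now take $\eta_N=\sqrt N(\widehat\varphi-\varphi_\star)$. For $\nu>0$ its norm is bounded in probability, and $\widehat\theta$ minimizes $J_N$. By (6),
$$\min_{\Theta_+}J_N^2-\min_{\Theta_-}J_N^2=2(\gamma_+-\gamma_-)\big[(\bar\gamma-\gamma_\star)c_k-\langle\Pi_Ne_3,\eta_N\rangle_N\big]+o_p(1).\tag{10}$$
If $\nu=\infty$, the inner product tends to zero in probability and the claim follows. Otherwise, write
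$$\langle\Pi_Ne_3,\eta_N\rangle_N=\frac{\sqrt N}m\sum_{i=1}^m\big(f_N(Z_i)-\mathbb Ef_N(Z_i)\big),\qquad f_N(z)=-\int p_N(t)\sin(tz)w_N(t)\,dt .$$
The $f_N$ vanish at zero, are uniformly Lipschitz and converge pointwise to $f_k$. By Lemma A.1, the $Z_i$ converge in law to $Z$ and have bounded fourth moments. Lyapunov's theorem shows that the inner product converges in law to a centered normal variable with variance $\operatorname{Var}f_k(Z)/\nu$.

Since $\mathbb E[H_3(Z)\sin tZ]=-t^3e^{-t^2/2}$, we have $\mathbb E[H_3(Z)f_k(Z)]=6c_k$. Cauchy–Schwarz gives $\operatorname{Var}f_k(Z)\ge6c_k^2>0$, so $\operatorname{eff}_k\in(0,1]$ and the limit of (10) has no atom. Because $\gamma_+>\gamma_-$, the probability that (10) is negative converges to the stated value. ∎

### A.8 Proof of Proposition 2.8

Use the units of Section A.4 and a stationary start. Let $f(x)=(x+x^2/2)/\delta$. The first-order terms of (7) and (8) show that
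$$d_j=f(W_j)-f(W_{j-1})+W_{j-1}-\kappa_1$$
are martingale differences, and that $\mathbb E[f(W_j)\mid W_{j-1},S_j]=(W_{j-1}+S_j)^2/(2\delta)$. Hence $\mathbb Ed_j^2=\kappa_2$ and
$$\mathbb E[d_j(S_j-\rho)]=\frac{2\kappa_1[1,1]+[1,2]}{2\delta}=\frac{\rho^3(2-\rho)}{\delta^2}.$$

The centered sum of the sojourn times $W_{j-1}+S_j$ differs from $\sum_j(d_j+S_j-\rho)$ by a term bounded in $L^2$. Its asymptotic variance is therefore $\kappa_2+\rho^2+2\rho^3(2-\rho)/\delta^2$. Dividing by the squared mean $(\rho/\delta)^2$ gives $(1+\rho)^2/\delta^2$.

Steps 1–3 of Lemma A.1 apply to these summands, since they use only regeneration, (2) and positivity of the asymptotic variance. They give locally uniform convergence of the mean and scaled variance, and the central limit theorem. Together with monotonicity, this is all that Lemma A.2 uses. The dispersion is now strictly increasing, so $M$ consists of the true parameter alone. The first paragraph of Section A.7 gives consistency. ∎

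### A.9 Proof of Corollary 3.1

Rescale time so that the target's arrival rate is 1, and put $\delta=1-\rho_0$.

*Part 1.* All bracketed cumulants vanish, so Lemma A.4 gives
$$r_\star=\frac2{\delta^2}+\frac4{3\rho_0\delta}.$$
This is convex in $\rho_0$. It is below $20.5$ at $0.08$ and below $21.3$ at $0.64$, whereas $11+6\sqrt3>21.39$.

For the other parts, let $r_\star\to\infty$. Then $\rho_+\to1$, $\rho_-\to0$ and $R\rho_-\to2$. By (9), $q_+/r_\star^2\to15/2$ and $q_-/r_\star^2\to3/2$, so $\bar\gamma/\sqrt{r_\star}\to9/2$. It therefore suffices to check that $r_\star\to\infty$ and to compare with $9/2$ the limit of
$$\gamma_\star/\sqrt{r_\star}=\kappa_1^\star\kappa_3^\star/(\kappa_2^\star)^2.$$

*Part 2.* Here $s_j$ is a constant multiple of $\rho_0^j$. We have $B_2,C_3\to1$, while $B_3,U_2=O(\rho_0^2)$ and $U_3=O(\rho_0^3)$. Lemma A.4 gives $\kappa_j^\star\sim s_{j+1}/(j+1)$ for $j\le3$. Thus $r_\star\to\infty$, and the ratio tends to $\frac98s_2s_4/s_3^2$. This exceeds $9/2$ exactly when $s_2s_4>4s_3^2$.

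*Part 3.* Fix $\zeta>0$. Let $S=\ell$ with probability $\zeta/\ell^2$. Otherwise let $S$ be exponential, with its mean chosen so that $\mathbb ES=\rho_0$. As $\ell\to\infty$, this law tends in total variation to the exponential law with mean $\rho_0$. Moreover $s_2\to2\rho_0^2+\zeta$ and $s_j\sim\zeta\ell^{j-2}$ for $j\ge3$.

Consequently $B_2=O(1)$, $C_3,U_2=O(\ell)$, $B_3=O(\ell^2)$ and $U_3=O(\ell^3)$. Also $L_2=s_4/8+O(\ell)$ and $L_3=s_6/48+O(\ell^3)$. Hence
$$\kappa_2^\star\sim\frac{s_4}{4\delta^2},\qquad\kappa_3^\star\sim\frac{s_6}{8\delta^3},\qquad r_\star\to\infty,\qquad\frac{\kappa_1^\star\kappa_3^\star}{(\kappa_2^\star)^2}\to1+\frac{2\rho_0^2}\zeta .$$
The choice $\zeta=\rho_0^2$ gives the limit 3, so $\rho_\infty\to0$. The choice $\zeta=\rho_0^2/2$ gives the limit 5, so $\rho_\infty\to1$. ∎
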